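# The price of dropping sampled constraints in risk minimization: Matching bounds for limited storage

Claude

*Autonomous unpublished manuscript*

## Abstract

Restrictions on the slope and curvature of a flexible form are commonly imposed at randomly sampled points, and sampled constraints are then dropped to keep the program small. The paper determines the worst-case cost of this practice for a strictly convex risk function of $n$ parameters and independently drawn, jointly feasible convex constraints. If all draws are kept, order $n/\varepsilon$ draws give, with fixed confidence, a minimizer that violates a new constraint with probability at most $\varepsilon$. We prove that every dropping rule that stores less than a small constant fraction of this number needs order $n^2/\varepsilon$ draws. We also construct a rule that attains this order while storing $O(n^3)$ constraints, however small $\varepsilon$ is. Finally, order $n^2/\varepsilon$ draws are necessary for every one-pass method, including methods that average or aggregate, whose memory in bits is below a small power of $1/\varepsilon$ that depends on $n$.

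## 1. Introduction

Convex programs with infinitely many constraints are solved by sampling in two ways. The first accumulates the sampled constraints and optimizes subject to all of them. Its accuracy is well understood. After $t$ draws in $n$ variables, the solution violates a new constraint with expected probability at most $n/(t+1)$, whatever the distribution and conditioning of the constraints (Calafiore and Campi, 2005; for exact laws see Campi and Garatti, 2008; Calafiore, 2026). The drawback is that the program keeps growing. The second way uses each draw for one update and then forgets it, as in random projection, smoothing and probabilistic ellipsoid methods (Nedić, 2011; Fercoq et al., 2019; Oishi, 2007). Storage is then fixed, but the guarantees involve quantities such as a regularity constant, the size of a multiplier, or the volume of the feasible set.

Ermoliev, Keyzer and Norkin (2002) meet this choice when they estimate a flexible form under monotonicity and curvature restrictions. Their stochastic quasigradient (SQG) method with Cesàro averaging projects on a growing system of sampled inequalities. To keep it implementable they point to constraint dropping and to constraint aggregation (Ermoliev et al., 1997), but they do not analyze the loss of accuracy. The underlying question is whether a bounded system can have the distribution-free accuracy of the growing one.

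Earlier work does not settle this. Convergence of cutting-plane methods that drop constraints goes back to Topkis (1970). Gärtner et al. (2001) and Milatz (2018) study the particular rule that retains only a basis. Clarkson (1995) solves a finite program through small subprograms, and Chan and Chen (2007) and Assadi et al. (2019) give algorithms with little storage, but these return repeatedly to the same list of constraints. Memory lower bounds are known for learning parities (Raz, 2016), for linear regression and prediction (Sharan et al., 2019; Dagan et al., 2019), and for optimization with an oracle (Menart et al., 2026). They concern memory below about $n^2$ bits. To our knowledge, no separation was known between full storage and storage that is polynomial in $n$ for sampled constraints.

*Overview*

We show that the price of dropping constraints is a factor of order $n$ in the number of draws. The whole price is due as soon as storage falls below a small constant fraction of the full sample, and nothing further is lost in reducing it to $O(n^3)$ constraints. When memory is small relative to $1/\varepsilon$, neither averaging nor aggregation nor any other processing avoids the price. The constants are absolute but not optimized. The lower bounds are worst-case statements, obtained on badly conditioned problems.

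Some ingredients are borrowed. Collecting the violators of a trial solution is the idea of Clarkson's recursive algorithm, and Lemma A.2 uses the counting argument of Clarkson and Shor (1989). The lower bounds are inspired by pointer chasing (Nisan and Wigderson, 1993) and by the problem of noticing a repeated item in a random stream (Andoni et al., 2008).

Section 2 defines the problem and states the main theorem. Section 3 constructs the rule with bounded storage and applies it to the SQG method. Section 4 proves the matching bound for dropping rules, and section 5 treats arbitrary methods. Section 6 lists what remains open. Three auxiliary lemmas are proved in the Appendix.

## 2. Introducing the problem

*Risk minimization under sampled restrictions*

We consider

$$F^*=\min_{\beta\in B}F(\beta),\qquad B=\{\beta\in A:\ g(x,\beta)\ge 0\ \text{ for all }x\in X\}. \tag{2.1}$$

For a form $H(x,\beta)=\sum_j h_j(x)\beta_j$, the choice $g=H$ imposes nonnegativity and $g=\partial H/\partial x_i$ imposes monotonicity. Curvature is covered by letting $x$ include a direction. The function $F$ is either a risk function or, in a projection step, the squared distance to a given point.

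**Assumption C (convexity and feasibility).**

(a) $A\subset R^n$ is compact and convex, and $F$ is continuous and strictly convex on $A$.

(b) $X$ is a Borel subset of a Euclidean space, and $g$ is measurable in $x$ and continuous and concave in $\beta$.

(c) $B$ is nonempty.

(d) The draws $x^1,x^2,\dots$ are independent, with a common distribution $\mu$ on $X$. ◊

A *problem* is a collection $(A,F,g,X,\mu)$ that satisfies Assumption C. For a finite collection $S$ of points of $X$, let $\beta(S)$ be the minimizer of $F$ on $A$ subject to $g(x,\beta)\ge0$ for $x\in S$. Define the violated set and the violation probability by

$$D(\beta)=\{x\in X: g(x,\beta)<0\},\qquad V(\beta)=\mu(D(\beta)). \tag{2.2}$$

Since $F(\beta(S))\le F^*$ always holds, the task is to make $V$ small.

*Three ways of processing the draws*

(i) *Accumulation* returns $\beta(\{x^1,\dots,x^t\})$. By Lemma A.1, at most $n$ among $t+1$ draws are violated by the minimizer for the other $t$. By symmetry, therefore,

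$$EV\le n/(t+1). \tag{2.3}$$

(ii) A *dropping rule with storage $m$* maintains collections of draws

$$S_0=\emptyset,\qquad S_\tau\subseteq S_{\tau-1}\cup\{x^\tau\},\qquad |S_\tau|\le m, \tag{2.4}$$

and returns $\beta(S_t)$. The choice of $S_\tau$ may depend in any measurable way on $A,F,g$, on $x^1,\dots,x^\tau$, and on independent random numbers. The rule may drop binding constraints and keep nonbinding ones.

(iii) A *method with $M$ bits* has at most $2^M$ states. After each draw it updates its state by an arbitrary map, which may depend on $A,F,g$, on the time index and on a random seed. It converts its final state into an arbitrary point of $A$. It does not know $\mu$.

Let $t^*(n,\varepsilon,m)$ be the least $t$ for which some dropping rule with storage $m$ achieves $\Pr\{V(\beta(S_t))\le\varepsilon\}\ge2/3$ on every problem in $R^n$.

**Theorem 2.1 (price of dropping constraints).** *Let $n\ge4$ and $0<\varepsilon\le1/4$.*

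*(a) If $m\ge3n/\varepsilon$, then*
$$10^{-5}\,n/\varepsilon\le t^*(n,\varepsilon,m)\le 3n/\varepsilon .$$

*(b) If $1281(n+1)^3\le m\le10^{-5}n/\varepsilon$, then*
$$10^{-5}\,n^2/\varepsilon\le t^*(n,\varepsilon,m)\le 640(n+1)^2/\varepsilon .\quad ◊$$

The upper bound in (a) follows from (2.3) and Markov's inequality. The upper bound in (b) is Theorem 3.1 with $d=n+1$. Both lower bounds follow from Theorem 4.1; for (a), note that a rule that reads $t$ draws never stores more than $t$.

## 3. Approximation of the constraint set with bounded storage

**Theorem 3.1 (a rule with cubic storage).** *For every integer $d\ge n+1$ and every $0<\varepsilon<1$ there is a dropping rule with storage $1281d^3$ that reads at most $640d^2/\varepsilon$ draws and, on every problem in $R^n$, achieves $V\le\varepsilon$ with probability at least $1-e^{-d}$. Apart from the stored draws, it carries only $O(d\ln(d/\varepsilon))$ bits from one draw to the next.* ◊

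*The rule*

Let $L$ be the least integer with $(4d)^L\ge1/\varepsilon$, and put

$$s_\ell=\frac{40d}{\varepsilon}\,(4d)^{\ell-L},\qquad \ell=0,\dots,L. \tag{3.1}$$

A *batch* of level $\ell$ consists of a Poisson number, with mean $s_\ell$, of new draws. It is a Poisson process on $X$ with intensity $s_\ell\mu$. Points are always counted with multiplicity.

The procedure $\mathrm{Solve}(\ell,G,U)$ receives a stored collection $G$ and a region $U\subseteq X$ whose draws it must ignore. It returns at most $n$ draws, all outside $U$. For $\ell=0$ it returns $\emptyset$. For $\ell\ge1$ it sets $G'=G$, $U'=U$ and performs up to $2d$ rounds of the following steps.

1. Compute $E=\mathrm{Solve}(\ell-1,G',U')$ and $\gamma=\beta(G'\cup E)$.
2. Read a batch of level $\ell$ and count its points in $D(\gamma)\setminus U'$. If there are more than $320d^2$, drop $E$ and *skip* to the next round.
3. Read another batch of level $\ell$ and store the collection $H$ of its points in $D(\gamma)\setminus U'$. If $H$ would exceed $1280d^2$ points, *abort* and return $\emptyset$.
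4. If $H=\emptyset$, *succeed*: return at most $n$ draws from $(G'\setminus G)\cup E$ that, together with $G$, have minimizer $\gamma$. They exist by Lemma A.1.
5. Otherwise add the *layer* $(E,\gamma,H)$: replace $G'$ by $G'\cup E\cup H$ and $U'$ by $U'\cup D(\gamma)$.

If the rounds are exhausted, the call returns $\emptyset$. When a call ends, its layers are deleted and only the returned draws are passed on. The rule runs $\mathrm{Solve}(L,\emptyset,\emptyset)$ and takes the result as its final collection.

Although the depth $L$ grows as $\varepsilon\to0$, the number of layers does not. This is the purpose of ignoring $U$.

**Lemma 3.1 (number of layers).** *At any time, all unfinished calls together hold at most $n$ layers.*

**Proof.** List the layers as $(E_i,\gamma_i,H_i)$, $i=1,\dots,h$, in order of creation, and let $S$ consist of all their draws. The point $\gamma_i$ is the minimizer for the earlier layers together with $E_i$, so it satisfies these constraints. The draws of later layers lie outside $D(\gamma_i)$ by construction. Hence $S\cap D(\gamma_i)=H_i\neq\emptyset$, and the $H_i$ are disjoint.

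Take $S'\subseteq S$ with $|S'|\le n$ and $\beta(S')=\beta(S)$. If $S'$ missed some $H_i$, then $\gamma_i$ would be feasible for $S'$. Since $F(\gamma_i)\le F(\beta(S))$, uniqueness would give $\gamma_i=\beta(S)$, which contradicts $H_i\ne\emptyset$. So $S'$ meets every $H_i$, and $h\le n$. □

**Lemma 3.2 (accuracy of a call).** *Let $p=e^{-2d}$. For all $\ell,G,U$, the result $E^*$ of $\mathrm{Solve}(\ell,G,U)$ satisfies*

$$\Pr\{\mu(D(\beta(G\cup E^*))\setminus U)>40d/s_\ell\}\le p. \tag{3.2}$$

**Proof.** For $\ell=0$ this is trivial, because $s_0\le40d$. Assume it for $\ell-1$. We bound the probabilities of exhaustion, of abortion and of an inaccurate success, using $d\ge2$ and the Poisson bounds (A.1).

*Exhaustion.* Condition on the past at the start of a round. By the induction hypothesis, with probability at least $1-p$ the count in step 2 has mean at most $40d\,s_\ell/s_{\ell-1}=160d^2$. The round is therefore skipped with conditional probability at most $p+e^{-160d^2/3}\le2p$. A call adds at most $n$ layers, by the argument of Lemma 3.1 with $G$ held fixed. Exhaustion thus requires at least $d+1$ skips, and has probability at most

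$$4^d(2p)^{d+1}=2p(8p)^d\le p/4 .$$

*Abortion.* Given $\gamma$ and $U'$, the counts in steps 2 and 3 are independent Poisson variables with the same mean $\lambda$. If $\lambda\le640d^2$, the second exceeds $1280d^2$ with probability at most $e^{-640d^2/3}$. If $\lambda>640d^2$, the first is at most $320d^2$ with probability at most $e^{-80d^2}$. So the call aborts with probability at most $2d\,e^{-80d^2}\le p/4$.

*Inaccurate success.* Arrange the call and all its possible descendants in a tree, in which every call of positive level has $2d$ children. Attach to each node of level $j\ge1$ an independent Poisson process of intensity $s_j\mu$. Modify step 3 so that $H$ is the part of the node's own process that lies in $D(\gamma)\setminus U'$.

This does not change the law of the procedure. Indeed, every execution of step 3 either ends the call or adds the inspected region to $U'$. The regions inspected at one node are therefore disjoint, and each is determined by earlier observations. By induction on the inspections, the uninspected parts of the processes remain independent Poisson processes, conditionally on everything observed.

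Let $W$ be the process of the root and $W_1$ the superposition of those of its descendants, both restricted to $X\setminus U$. They are independent, and the intensity of $W_1$ is at most

$$\sum_{j\ge1}(2d)^j(4d)^{-j}s_\ell\,\mu= s_\ell\,\mu .$$

Suppose the call succeeds with the point $\gamma=\beta(G\cup E^*)$. Then $E^*\subseteq W\cup W_1$. Moreover $W\cap D(\gamma)=\emptyset$, since the points of $W$ in $U'$ belong to $G'$, and there are none in $D(\gamma)\setminus U'$. By Lemma A.2, a success with $\mu(D(\gamma)\setminus U)>40d/s_\ell$ has probability at most

$$2\cdot6^n(4/5)^{20d}\le p/3 .$$

The three bounds add up to less than $p$. □

**Proof of Theorem 3.1.** By Lemma 3.2, the final collection gives $V\le\varepsilon$ with probability at least $1-e^{-2d}$.

Choose all batch sizes in the full tree in advance. Their sum is a Poisson variable whose mean $c_L$ satisfies $c_0=0$ and $c_\ell=2d(2s_\ell+c_{\ell-1})$. By induction $c_\ell\le8ds_\ell$, so $c_L\le320d^2/\varepsilon$. We stop the rule, with an empty collection, if it asks for more than $640d^2/\varepsilon$ draws. By (A.1) this has probability at most $e^{-100d^2}$, and $e^{-2d}+e^{-100d^2}\le e^{-d}$.

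The stored draws are those of the layers and one current pair $E,H$. By Lemma 3.1 there are at most $(n+1)(n+1280d^2)\le1281d^3$ of them. The points $\gamma$, and hence the regions $U'$, can be recomputed from these draws. It remains to record the sizes and levels of the layers, one round number per level, and a fixed number of counters. This takes $O(d\ln(d/\varepsilon))$ bits. □

*Application to the SQG method with Cesàro averaging*

Let $\beta^1$ be the output of the rule for the objective $\|\beta\|^2$. Let $\beta^{\tau+1}$ be its output, on new draws, for the objective $\|\beta-(\beta^\tau-\rho_\tau\xi^\tau)\|^2$. Here the step sizes $\rho_\tau>0$ are deterministic, $\|\xi^\tau\|\le C$, and the conditional mean of $\xi^\tau$ given the past is a subgradient of $F$ at $\beta^\tau$. Put $\bar\beta=\sum_{\tau\le K}\rho_\tau\beta^\tau/\sum_{\tau\le K}\rho_\tau$.

**Corollary 3.1 (SQG estimates with bounded storage).** *Let $0<\delta<1$, and run the rule with accuracy $\varepsilon/(n+1)$ and $d\ge\max\{n+1,\ln(K/\delta)\}$. Then at most $1281d^3$ constraints are stored at any time, $\Pr\{V(\bar\beta)\le\varepsilon\}\ge1-\delta$, and*

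$$EF(\bar\beta)-F^*\le\Big((\operatorname{diam}A)^2+C^2\sum_{\tau\le K}\rho_\tau^2\Big)\Big/\Big(2\sum_{\tau\le K}\rho_\tau\Big).$$

**Proof.** Each iterate is an exact projection on a convex set that contains the solution $\beta^*$ of (2.1). Hence

$$E\|\beta^{\tau+1}-\beta^*\|^2\le E\|\beta^\tau-\beta^*\|^2-2\rho_\tau(EF(\beta^\tau)-F^*)+C^2\rho_\tau^2 .$$

Summation and convexity give the risk bound, as in Theorem A.1(b) of Ermoliev et al. (2002).

With probability at least $1-Ke^{-d}$, all iterates have $V\le\varepsilon/(n+1)$. By Carathéodory's theorem, $\bar\beta$ is a convex combination of at most $n+1$ of them. By concavity of $g$, the set $D(\bar\beta)$ lies in the union of their violated sets. □

## 4. A lower bound for dropping rules

The hard problem uses a simple restriction: a polynomial in one variable must be nonnegative at a random point.

**Theorem 4.1 (dropping rules need quadratically many draws).** *Let $n\ge4$, $0<\varepsilon\le1/4$ and $k=\lfloor n/2\rfloor-1$. There is a problem in $R^n$ in which $A$ is a polytope, $F$ is the squared distance to a point, $\mu$ is uniform on a finite set $X\subset R$, and $g(x,\beta)=\sum_{j=0}^{2k}\beta_jx^j$, with the following property. Every dropping rule with*

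$$m\le10^{-5}n/\varepsilon,\qquad t\le10^{-5}n^2/\varepsilon$$

*has $\Pr\{V(\beta(S_t))\le\varepsilon\}\le3^{-k}$, even if the rule knows $\mu$.* ◊

In this problem the minimizer consults $k$ groups of constraints in succession, and the constraint it finds in one group reshuffles the groups consulted later. A rule that covers most groups is ready for any outcome. A rule with less storage must wait for the groups one after another.

*Construction of the problem*

Let $P=\lfloor k/(2\varepsilon)\rfloor$. Then $P\ge2k$ and $P\ge k/(3\varepsilon)$, and also $k\ge n/5$.

Consider all tuples $(\sigma_1,\dots,\sigma_k)$ of permutations of $\{1,\dots,P\}$ in which $\sigma_i$ fixes $1,\dots,i$. Number them by *labels* $\ell=1,\dots,L$, and write $\sigma_i^\ell$ for the components. Let $\sigma_i^0$ be the identity. The set $X$ consists of the points

$$[a,\ell]=a(L+1)+\ell,\qquad 1\le a\le P,\quad1\le\ell\le L .$$

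We call $a$ the *group* of the point. Under $\mu$, group and label are independent and uniform.

For a *word* $w\in\{0,\dots,L\}^k$ put

$$a_i(w)=\sigma_1^{w_1}\circ\cdots\circ\sigma_k^{w_k}(i),\qquad i=1,\dots,k. \tag{4.1}$$

These groups are distinct, and $a_i(w)$ depends only on $w_1,\dots,w_{i-1}$. Define

$$\pi_w(x)=\prod_{i=1}^k\big(x-a_i(w)(L+1)-w_i\big)\big(x-a_i(w)(L+1)-L-\tfrac12\big).$$

The $k$ intervals between paired roots are disjoint. Hence on $X$ the polynomial $\pi_w$ is negative exactly at the points $[a_i(w),\ell]$ with $\ell>w_i$. It vanishes at $[a_i(w),w_i]$ whenever $w_i\ge1$.

Let $r(w)$ be the rank of $w$ in increasing lexicographic order, and let $Q>1$. Let $v_w\in R^n$ consist of the $2k+1$ coefficients of $\pi_w$, a coordinate $z=Q^{r(w)}$, and a zero if $n$ is odd. Take for $A$ the convex hull of the $v_w$. The point $v_{(L,\dots,L)}$ satisfies all constraints. Furthermore,

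$$V(v_w)\ge|\{i:w_i=0\}|/P. \tag{4.2}$$

For a collection $S$, define the word $w(S)$ letter by letter: $w_i$ is the largest $\ell$ with $[a_i(w),\ell]\in S$, and $w_i=0$ if there is none.

**Lemma 4.1 (identification of the minimizer).** *There are $Q$ and a squared distance function $F$ such that $\beta(S)=v_{w(S)}$ for all $S\subseteq X$.*

**Proof.** Fix a word $w$, and put $x_i=[a_i(w),w_i]$ for those $i$ with $w_i\ge1$. Let $u$ precede $w$, with the first difference at position $i$. Then $w_i>u_i\ge 0$ and $\pi_u(x_i)<0$, while $\pi_u(x_j)=0$ for all $j<i$ with $w_j\ge1$. By taking sufficiently rapidly decreasing weights $\lambda_i>0$ and rescaling, we obtain a linear function

$$\varphi_w(\beta)=\sum_{i:\,w_i\ge1}\lambda_i\,g(x_i,\beta)$$

with $\varphi_w(v_w)=0$ and $\varphi_w(v_u)\le-1$ for every $u$ preceding $w$. The numbers $\varphi_w(v_u)$ do not involve $Q$, so we can take $Q>1+\max_{u,w}\varphi_w(v_u)$.

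The function $z-Q^{r(w)}\varphi_w$ equals $Q^{r(w)}$ at $v_w$. It is strictly larger at every other $v_u$: for earlier words because $\varphi_w(v_u)\le-1$, and for later words by the choice of $Q$. Now let $w=w(S)$. Then $v_w$ is feasible for $S$, and $\varphi_w\ge0$ at all feasible points because $x_i\in S$. Hence $v_w$ is the unique minimizer of $z$ on the feasible polytope of $S$.

There are finitely many such polytopes. So there is $c>0$ such that $z-Q^{r(w(S))}\ge c\|\beta-v_{w(S)}\|$ on each of them. As $\|\beta\|^2$ is Lipschitz on $A$, the function $F(\beta)=\|\beta\|^2+2Nz+N^2$ has the same minimizers for large $N$. It is a squared distance. □

**Proof of Theorem 4.1.** We may fix the random numbers of the rule. Put $\theta=10^{-3}$. The assumptions give

$$2m/P\le\theta,\qquad t/P\le\theta k. \tag{4.3}$$

Let $w=w(S_t)$, and call position $i$ *empty* if $w_i=0$. For every other position choose a draw in $S_t$ equal to $[a_i(w),w_i]$. Call the position *new* if this draw arrived after the draws of all earlier nonempty positions, and *old* otherwise. The first nonempty position is new. By (2.4), the draw of an old position was in storage when the draw of the last new position before it arrived. If $V\le\varepsilon$, then by Lemma 4.1 and (4.2) at most $k/2$ positions are empty.

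Fix a pattern of empty, new and old positions. Let the new positions be $i_1<\dots<i_r$, and put $i_{r+1}=k+1$. Let $o_h$ be the number of old positions between $i_h$ and $i_{h+1}$, and $o=\sum_h o_h$. Fix also times $t_1<\dots<t_r\le t$, and assign the draw $x^{t_h}$ to position $i_h$.

Consider assignments of draws to the old positions before $i_{h+1}$, where the positions between $i_j$ and $i_{j+1}$ receive members of $S_{t_j-1}$. The labels of the assigned draws, with zeros at the empty positions, form the beginning of a word. Let $Y_h$ be the number of assignments in which the draw at each nonempty position $i<i_{h+1}$ has the group $a_i$ prescribed by (4.1). Then $Y_0=1$, and $Y_h$ is determined by the first $t_h$ draws.

Condition on the first $t_h-1$ draws. An assignment counted by $Y_{h-1}$ has at most $m^{o_h}$ extensions. Fix one. For it to be counted by $Y_h$, the draw $x^{t_h}=[a,\ell]$ must first have a prescribed group, which has probability $1/P$. Next, for $i_h<i<i_{h+1}$, formula (4.1) reads

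$$a_i=\alpha\circ\sigma_{i_h}^{\ell}\circ\alpha'(i).$$

Here $\alpha$ is the product of the factors before position $i_h$, and $\alpha'$ is the product of those strictly between $i_h$ and $i_{h+1}$. Both are fixed by the extension. Thus $\sigma^\ell_{i_h}$ must take prescribed values at $o_h$ distinct points of $\{i_h+1,\dots,P\}$. It is a uniform permutation of this set, independent of $a$. Since $i_h+o_h\le k\le P/2$, the probability is at most $(2/P)^{o_h}$. Consequently,

$$EY_h\le P^{-1}(2m/P)^{o_h}\,EY_{h-1}.$$

Summing over the times and using (4.3), we find that the pattern occurs with probability at most

$$\frac{(t/P)^r}{r!}\Big(\frac{2m}{P}\Big)^{o}\le\frac{k^r}{r!}\,\theta^{r+o}\le e^k\theta^{r+o}.$$

There are at most $3^k$ patterns, and $V\le\varepsilon$ requires $r+o\ge k/2$. Hence $\Pr\{V\le\varepsilon\}\le(3e\sqrt\theta)^k\le3^{-k}$. □

## 5. A lower bound for arbitrary methods

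Theorem 4.1 uses the fact that the output minimizes $F$ subject to stored constraints. It does not apply to Cesàro averages or to aggregated constraints. The next theorem covers these, at the cost of a much stronger restriction on memory. It holds even if no demand is made on the value of $F$.

**Theorem 5.1 (methods with limited memory).** *Let $n$, $k$, $M$ be positive integers with $k\le n/2$, and let*

$$0<\varepsilon\le(n^{15}M)^{-2^{k+1}}.$$

*There is a finite family of problems in $R^n$, with common $A,F,g$, with $g$ affine in $\beta$, and with draws from a common set of at most $n^2/\varepsilon$ points, that has the following property. For every method with $M$ bits that reads $t\le10^{-4}kn/\varepsilon$ draws, there is a member of the family on which $\Pr\{V\le\varepsilon\}\le1/4$.* ◊

For $k=\lfloor n/2\rfloor$ the bound has order $n^2/\varepsilon$, and it holds for all $M\le n^{-15}\varepsilon^{-1/2^{k+1}}$. On the same family, the rule of section 3 uses $O(n^3\ln(n/\varepsilon))$ bits. Thus, for fixed $n$ and sufficiently small $\varepsilon$, its number of draws is optimal up to an absolute constant among all methods with such memory.

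*Construction of the family*

Put $P=n^{15}M$, $N=P^{2^k}$ and $J=\lfloor n/(2k)\rfloor$. Then $\varepsilon\le N^{-2}$ and $n/4\le kJ\le n/2$. We use $J$ independent copies of the following system and suppress the index of the copy.

A copy has *columns* $i=1,\dots,k$. Column $i$ has two coordinates, with $y_i^2\le z_i\le1$. These conditions define $A$, unused coordinates being zero, and $F=\|\beta\|^2$. Column $i$ also has a *key* $p_i=(p_{i1},\dots,p_{ii})$, with digits

$$p_{ij}\in\{0,\dots,P_{ij}-1\},\qquad P_{ij}=P^{2^{k-i+j-1}} .$$

The collection $p$ of all keys indexes the family. Summing exponents gives

$$\prod_{j\le i}P_{ij}\le N,\qquad P_{il}\ge P\prod_{j\le l}P_{i+1,j}\quad(1\le l\le i<k). \tag{5.1}$$

A *string* of column $i$ is a possible prefix $\alpha$ of its key. For a string of length $l\ge1$ put

$$c_i(\alpha)=\sum_{j\le l}\alpha_jQ_i^{-j},\qquad\delta_{il}=NQ_i^{-l-1},\qquad\Delta_{i\alpha}(\beta)=\frac{z_i-2c_i(\alpha)y_i+c_i(\alpha)^2}{\delta_{il}^2}.$$

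For the empty string put $\Delta_{i\emptyset}=0$, also for $i=0$. The integers $Q_k,\dots,Q_1$ are chosen in this order, such that $Q_i\ge3(k+1)N$ and, for $i<k$,

$$(Q_i/N-1)^2\ge\max_{\alpha',\ \beta\in A}\Delta_{i+1,\alpha'}(\beta). \tag{5.2}$$

The values of $c_i$ at distinct strings of length $l$ differ by at least $Q_i^{-l}$. Extending a string of length $l$ changes $c_i$ by at most $\delta_{il}$. On $A$ we have $\Delta_{i\alpha}\ge(y_i-c_i(\alpha))^2/\delta_{il}^2$, with equality when $z_i=y_i^2$.

For each pair $(i,l)$ with $0\le l\le i<k$ there are two *types* of constraints, heavy and light. A constraint consists of a *premise* $\alpha$ of length $l$ in column $i$, and a *conclusion* $\alpha'$ in column $i+1$. The conclusion has length $l$ for the heavy type and $l+1$ for the light type. The constraint is the linear inequality

$$\Delta_{i+1,\alpha'}(\beta)\le1+\Delta_{i\alpha}(\beta). \tag{5.3}$$

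Give type $e$ the weight $q_e=4\varepsilon$ if it is heavy, and $q_e=q:=4\varepsilon/(kJ)$ if it is light. There are $Jk(k+1)\le n^2/2$ types in all, so

$$8\varepsilon/n\le q\le16\varepsilon/n,\qquad q_e\ge q,\qquad\sum_eq_e\le\bar q:=2n^2\varepsilon .$$

The *reference distribution* $\mu_0$ gives each premise of type $e$ probability $q_e$, and chooses the conclusion uniformly. This uses total probability at most $\bar qN\le1$. The remainder is placed on the void inequality $0\le1$. Altogether there are at most $n^2N^2/2+1\le n^2/\varepsilon$ points.

A reference draw is a *hit* if its premise is a prefix of the key of its column; the empty premise always is. A hit of type $e$ has probability $q_e$. To *correct* a hit is to replace its conclusion by the prefix of $p_{i+1}$ of the same length. The result is the *true* constraint $x_e$ of that type. Let $\mu_p$ be the distribution obtained by correcting all hits, and let $X$ be its support. Then

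$$\mu_p=\mu_0+\sum_eq_e(1_{x_e}-\nu_e), \tag{5.4}$$

where $1_{x}$ is the unit mass at $x$ and $\nu_e$ is the distribution of an uncorrected hit of type $e$.

**Lemma 5.1 (feasibility and recovery of keys).** *Every member of the family is feasible. Let $h=\lceil k/2\rceil$. There is a decoding map on $A$, independent of $p$, that recovers the first $h$ digits of $p_k$ in at least $J/2$ copies from every $\beta$ with $V(\beta)\le\varepsilon$.*

**Proof.** Take $y_i=c_i(p_i)$ and $z_i=y_i^2$. At this point $\Delta_{i\alpha}\le1$ if $\alpha$ is a prefix of $p_i$, and $\Delta_{i\alpha}\ge(Q_i/N-1)^2$ otherwise. So the true constraints hold, and by (5.2) so do all constraints with a false premise. This proves feasibility.

Now let $V(\beta)\le\varepsilon$. Then $\beta$ satisfies all true heavy constraints and violates at most $\varepsilon/q=kJ/4$ true light ones. In at least $J/2$ copies it violates at most $k/2$ of the latter.

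In such a copy, start from the empty string in column $0$ and move through the columns. Use the true light constraint with the current premise if it is satisfied, and the true heavy one otherwise. By (5.3) we arrive at a prefix $\alpha$ of $p_k$, of length at least $h$, with $\Delta_{k\alpha}(\beta)\le k$. Hence $y_k$ lies within $(k+1)\delta_{kh}\le Q_k^{-h}/3$ of $c_k(p_{k1},\dots,p_{kh})$. The decoding map chooses the string of length $h$ whose value is nearest to $y_k$. □

**Proof of Theorem 5.1.** Let all digits be independent and uniform. It suffices to bound the probability of success averaged over $p$, and for this we may fix the seed of the method.

Divide time into blocks of length $b=\lfloor1/(10^4n^6\varepsilon)\rfloor\ge1$. Add ignored draws so that $b$ divides $t$. Then $t\le2\cdot10^{-4}kn/\varepsilon$, and

$$t\bar q\le2\cdot10^{-4}n^4,\qquad b\bar q\le2\cdot10^{-4}n^{-4},\qquad bq\ge4\cdot10^{-4}n^{-7}. \tag{5.5}$$

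*An ideal experiment.* In each copy we maintain numbers $\kappa_0=0,\kappa_1,\dots,\kappa_k$, all initially zero. The first $\kappa_i$ digits of $p_i$ are called *disclosed*. The two types $(i,l)$ are *active* during a block if $l\le\kappa_i$ at its start. The method receives reference draws in which only the hits of active types are corrected. At the end of the block, for every hit of an active light type $(i,l)$, we replace $\kappa_j$ by $\max\{\kappa_j,l+1\}$ for all $j>i$. This preserves

$$\kappa_i\le\kappa_{i+1}\le\kappa_i+1. \tag{5.6}$$

Let the *history* at the end of a block consist of the reference draws so far, the numbers $\kappa_i$ and the disclosed digits. Hits of active types can be recognized from digits already disclosed, and every inserted conclusion is disclosed by the end of its block. By induction, the state of the method is a function of the history, and the undisclosed digits are independent and uniform given the history.

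By another induction, $\kappa_k\ge h$ requires hits of light types $(i_1,0),\dots,(i_h,h-1)$, with $i_1<\dots<i_h$, at increasing times. In a given copy this has probability at most

$$\binom kh\frac{(tq)^h}{h!}\le\Big(\frac{4e\,tq}{h}\Big)^h\le0.07 .$$

If $\kappa_k<h$, the digit $p_{kh}$ is decoded correctly with conditional probability at most $1/P<0.01$. By Markov's inequality, the ideal experiment decodes at least $J/2$ copies correctly with probability at most $0.16$.

*Comparison within one block.* Write $\|\cdot\|_1$ for the sum of the absolute masses of a signed measure. Fix the ideal history at the start of a block. Given $p$, a real block has law $\mu_p^{\otimes b}$. An ideal block has the same form, with the sum in (5.4) restricted to active types.

Expand both products around $\mu_0^{\otimes b}$. In each, the terms of order two and higher have total norm at most

$$(1+2\bar q)^b-1-2b\bar q\le4(b\bar q)^2 .$$

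Let $T_j[\nu]$ be the law of the state at the end of the block when draw $j$ has law $\nu$ and all other draws have law $\mu_0$. The real and ideal laws of this state differ in norm by at most

$$8(b\bar q)^2+\sum_{e\ \mathrm{inactive}}q_e\sum_{j=1}^b\big\|T_j[1_{x_e}]-T_j[\nu_e]\big\|_1 . \tag{5.7}$$

We average (5.7) over the undisclosed digits. Let $e$ be an inactive type $(i,l)$, so that $l>\kappa_i$. The point $x_e$ is uniform on the set $Y$ of constraints of type $e$ that agree with the disclosed digits. In $Y$, digit $\kappa_i+1$ of the premise is free, and by (5.6) at most $\kappa_i+1$ digits of the conclusion are fixed. By (5.1),

$$\mu_0(Y)\ge q_e\,P_{i,\kappa_i+1}\Big/\prod_{j\le\kappa_i+1}P_{i+1,j}\ \ge\ qP .$$

Likewise, a point drawn from $\nu_e$ is, after averaging, uniform on the set $Y'\supseteq Y$ of constraints of type $e$ whose premise agrees with the disclosed digits. The measure $\mu_0$ is uniform within a type. We may therefore compare both terms in (5.7) with $T_j[\mu_0]$ by Lemma A.3, using convexity of the norm for the second. The average of (5.7) is at most

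$$8(b\bar q)^2+2b\bar q\sqrt{2M/(bqP)}. \tag{5.8}$$

*Comparison of the experiments.* Consider the experiments that are ideal in the first $j$ blocks and real afterwards, for $j=0,\dots,t/b$. Real blocks act on the pair (state, $p$) by a Markov kernel, which cannot increase the norm of a difference. Hence, for consecutive $j$, the final laws of this pair differ by at most (5.8). By (5.5) and $P=n^{15}M$, the real and ideal laws differ by at most

$$t\bar q\Big(8b\bar q+2\sqrt{2M/(bqP)}\Big)\le2\cdot10^{-4}\big(0.0016+2\sqrt{5000}\big)<0.03 .$$

By Lemma 5.1, the real experiment achieves $V\le\varepsilon$ with probability at most $0.16+0.03<1/4$. □

## 6. Conclusion

The growing system of sampled inequalities in constrained risk minimization can be replaced by one of size $O(n^3)$, with no regularity condition and no dependence of that size on the accuracy. In the worst case the replacement raises the number of draws from order $n/\varepsilon$ to order $n^2/\varepsilon$. No dropping rule does better unless it can store a constant fraction of the $n/\varepsilon$ constraints. For memory below a small power of $1/\varepsilon$, no one-pass method of any kind does better.

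Three questions remain open. We do not know the least storage with which order $n^2/\varepsilon$ is attainable. For arbitrary methods the exponent in Theorem 5.1 decreases exponentially with $k$, and averaging may help when memory is larger. Finally, all our proofs use independent draws, so serially correlated constraints need a separate analysis.

## Appendix: Mathematical background

We use the Chernoff bounds for a Poisson variable $Z$:

$$\Pr\{Z\ge2\lambda\}\le e^{-\lambda/3}\ \text{ if }EZ\le\lambda,\qquad\Pr\{Z\le\lambda/2\}\le e^{-\lambda/8}\ \text{ if }EZ\ge\lambda. \tag{A.1}$$

The first lemma is classical; see Calafiore and Campi (2005).

**Lemma A.1 (supporting constraints).** *For finite collections $G$ and $S$ there is $S'\subseteq S$ with $|S'|\le n$ and $\beta(G\cup S')=\beta(G\cup S)$.*

**Proof.** Let $K$ be the convex set of points of $A$ that are feasible for $G$ and have $F<F(\beta(G\cup S))$. The sets $K$ and $\{\beta\in A:g(x,\beta)\ge0\}$, $x\in S$, have no common point. By Helly's theorem, the same holds for at most $n+1$ of them. These include $K$, because $B\neq\emptyset$. The others define a collection $S'$ with the same optimal value, and hence with the same minimizer. □

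The next lemma bounds the violation uniformly over all minimizers that can be formed from two samples.

**Lemma A.2 (uniform violation bound).** *Fix a finite collection $G$ and a finite measure $\nu$ on $X$. Let $W$ and $W_1$ be independent Poisson processes, with intensities $\nu$ and at most $\nu$. For $u\ge8$, the probability that some $\gamma=\beta(G\cup E)$ with $E\subseteq W\cup W_1$ satisfies*

$$W\cap D(\gamma)=\emptyset,\qquad\nu(D(\gamma))>u$$

*is at most $2\cdot6^n(4/5)^{u/2}$.*

**Proof.** We may enlarge $W_1$ to intensity $\nu$. Add a third independent process $W_2$ of intensity $\nu$, and let $Z$ be the superposition of the three. Let $\Gamma$ be the set of distinct points $\beta(G\cup E)$ with $E\subseteq Z$, and let $j(\gamma)$ be the number of points of $Z$ in $D(\gamma)$.

If the event of the lemma occurs, choose a witness $\gamma$ from $W$ and $W_1$. By Chebyshev's inequality, $W_2$ has at least $u/2$ points in $D(\gamma)$ with probability at least $1/2$. Given $Z$, each point belongs to $W$ independently with probability $1/3$. The probability in question is therefore at most

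$$2E\sum_{\gamma\in\Gamma:\ j(\gamma)\ge u/2}(2/3)^{j(\gamma)}\le2(4/5)^{u/2}\,E\sum_{\gamma\in\Gamma}(5/6)^{j(\gamma)} .$$

Now fix $Z$ and retain each of its points independently with probability $1/6$. The minimizer for $G$ and the retained points equals $\gamma$ if the at most $n$ points supplied by Lemma A.1 are retained and the $j(\gamma)$ violated ones are not. For distinct $\gamma$ these events are disjoint. Hence $\sum_{\gamma\in\Gamma}6^{-n}(5/6)^{j(\gamma)}\le1$. □

The last lemma is a standard information bound.

**Lemma A.3 (influence of one draw).** *Let $\xi_1,\dots,\xi_b$ be independent with law $\mu_0$ on a finite set, and let $Z$ be a function of them with at most $2^M$ values. Let $T$ be the law of $Z$, and $T_{j,x}$ its law given $\xi_j=x$. If $\mu_0(Y)>0$, then*

$$\frac1b\sum_{j=1}^b\sum_{x\in Y}\frac{\mu_0(x)}{\mu_0(Y)}\,\|T_{j,x}-T\|_1\le\sqrt{\frac{2M}{b\,\mu_0(Y)}} .$$

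**Proof.** By independence, the mutual informations satisfy $\sum_jI(\xi_j;Z)\le I(\xi_1,\dots,\xi_b;Z)\le M\ln2$. Pinsker's inequality gives $\sum_x\mu_0(x)\|T_{j,x}-T\|_1^2\le2I(\xi_j;Z)$. Restrict the sum to $Y$, sum over $j$, and apply the Cauchy–Schwarz inequality. □
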